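\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\klo}{\underline{k}}
\newcommand{\khi}{\bar{k}}

\begin{document}

\title{A Short Proof of the Simulation Theorem for Traffic Models of Linear Periodic Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fu and Mazo constructed a finite model of the traffic of a linear periodic event-triggered control (PETC) loop with bounded perturbations and an enforced maximum event interval. Their main theorem says that this model approximately simulates the loop. We give a short, self-contained proof for the same regions, linear matrix inequalities (LMIs) and precision. The key step is to evaluate the LMI at the vector formed by the sampled state and the perturbation response. This removes the decoupling inequality, the matrix inverse and the Schur complements from the original argument, and one perturbation estimate serves both timing and reachability. One misprinted constant is corrected; its printed value is also covered when the sampling period is at most one.
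\end{abstract}

\section{Introduction}

Control loops that share a wireless network compete for the channel, and their nodes often run on batteries. Event-triggered control (ETC) eases both constraints by transmitting only when a condition on the state calls for it \cite{tabuada07}. In periodic event-triggered control (PETC) \cite{heemels13}, that condition is tested on a fixed time grid, so the sensors can rest between tests. The resulting traffic is irregular, and a scheduler needs a model of it.

In \cite{kolarijani16}, Kolarijani and Mazo build such a model for unperturbed linear ETC. They cut the state space into cones, bound the event intervals in each cone with linear matrix inequalities (LMIs), and find the transitions by reachability analysis. Kolarijani, Mazo and Keviczky \cite{keviczky16} admit perturbations that vanish with the state. In \cite{fu17}, Fu and Mazo treat output-feedback PETC with perturbations that need not vanish with the state, by cutting the cones with spheres. Their main result \cite[Theorem 4.10]{fu17} is that the finite model approximately simulates the loop. All references to \cite{fu17} below are to its arXiv version.

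Later work changes the model or the setting. Gleizer and Mazo \cite{gleizer20} group states by their event interval, which makes exact simulation immediate, but they consider unperturbed state feedback. In \cite{gleizer20b}, they bound the triggering times of perturbed PETC with ellipsoids in order to design a self-triggered controller. Stochastic PETC is abstracted in \cite{delim21}, and \cite{chen26} studies the feasibility of transitions in an unperturbed model. We know of no proof of the theorem of Fu and Mazo other than their own.

The substance of that theorem is that the computed model misses no behaviour of the loop. In particular, the LMIs must exclude early events for every admissible perturbation. Like \cite[Theorem 1]{keviczky16}, the proof in \cite{fu17} first separates state and perturbation by a matrix Young inequality, which introduces the inverse of an LMI variable $\Psi$. It bounds the perturbation term with Jensen's inequality, and connects the outcome to the LMI by Schur complements. A second perturbation estimate is then derived for the transitions.

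In this work, we show that the separation is unnecessary. The LMI is already a quadratic form in the pair consisting of the state and the perturbation response. At that pair, its value exceeds the triggering function by two nonnegative terms; see (\ref{eq:identity}). The only other estimate required is the norm bound that the transitions need in any case. The tools are classical: the elementary direction of the S-procedure \cite{boyd94}, the logarithmic-norm bound on a matrix exponential \cite{vanloan77}, and set membership as a simulation relation \cite{tabuada09,kolarijani16}. Each is verified where it is used. The construction and the theorem belong to \cite{fu17}; our contribution is the shorter argument.

Section \ref{sec:notation} fixes the terminology, and Section \ref{sec:problem} describes the loop. Section \ref{sec:construction} recalls the construction and states the results. Section \ref{sec:example} works through an example by hand, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

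\section{Notation and preliminaries}
\label{sec:notation}

We write $\mathbb{N}$ and $\mathbb{N}^+$ for the nonnegative and the positive integers, and $|\cdot|$ for the Euclidean norm and its induced matrix norm. The symbols $\preceq$ and $\succ$ refer to the semidefinite order, and $\oplus$ is the Minkowski sum. For integers $i\le j$, $[i,j]$ stands for $\{i,\dots,j\}$.

\begin{definition}[Hausdorff distance]
For finite nonempty sets $A,B\subset\mathbb{N}$,
\begin{equation*}
d_H(A,B):=\max\Big\{\max_{i\in A}\min_{j\in B}|i-j|,\ \max_{j\in B}\min_{i\in A}|i-j|\Big\}.
\end{equation*}
\end{definition}

An integer $k$ is identified with $\{k\}$. Thus $d_H(k,[i,j])\le j-i$ whenever $k\in[i,j]$.

\begin{definition}[Metric system \cite{tabuada09}]
An autonomous metric system $(X,X_0,\to,Y,H)$ has states $X$, initial states $X_0\subseteq X$, transitions ${\to}\subseteq X\times X$, and an output map $H$ from $X$ to a metric space $Y$.
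\end{definition}

Throughout, $Y$ consists of the finite nonempty subsets of $\mathbb{N}$, with the metric $d_H$.

\begin{definition}[Approximate simulation \cite{tabuada09}]\label{def:sim}
A system $\cS_b$ $\epsilon$-approximately simulates $\cS_a$ if some relation between $X_a$ and $X_b$ has these properties:
\begin{enumerate}
\item each initial state of $\cS_a$ is related to an initial state of $\cS_b$;
\item the outputs of related states are at distance at most $\epsilon$;
\item if $x_a$ is related to $x_b$ and $x_a\to x_a'$, then $x_b\to x_b'$ for some $x_b'$ to which $x_a'$ is related.
\end{enumerate}
\end{definition}

\section{Problem definition}
\label{sec:problem}

The plant and the controller of \cite{heemels13,fu17} are
\begin{equation*}
\begin{aligned}
\dot\xi_p&=A_p\xi_p+B_p\hat v+Ew,\qquad y=C_p\xi_p,\\
\xi_c(t_{k+1})&=A_c\xi_c(t_k)+B_c\hat y(t_k),\\
v(t_k)&=C_c\xi_c(t_k)+D_c\hat y(t_k),
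\end{aligned}
\end{equation*}
with $\xi_p\in\mathbb{R}^{n_p}$, $\xi_c\in\mathbb{R}^{n_c}$, $t_k=kh$ and $h>0$. The signals $\hat y$ and $\hat v$ are refreshed at events and held in between.

\begin{assumption}\label{ass:w}
The perturbation belongs to the set $\cD$ of measurable signals with $|w(t)|\le\cW$ for all $t\ge0$, where $\cW$ is known.
\end{assumption}

Measure time from an event, and let $x\in\mathbb{R}^{n_x}$, $n_x=n_p+n_c$, be the value of $(\xi_p,\xi_c)$ at that event. Up to the next event, the held signals equal $C_Ex$, and the state after $k$ samples is
\begin{equation}\label{eq:state}
\xi_{x,w}(k)=M(k)x+\Theta_w(k).
\end{equation}
Here, with $\Gamma(k):=\int_0^{kh}e^{A_ps}ds\,B_p$,
\begin{equation*}
\begin{aligned}
C_E&:=\begin{bmatrix}C_p&0\\D_cC_p&C_c\end{bmatrix},\\
M(k)&:=\begin{bmatrix}e^{A_pkh}+\Gamma(k)D_cC_p&\Gamma(k)C_c\\
\sum_{i=0}^{k-1}A_c^iB_cC_p&A_c^k\end{bmatrix},\\
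\Theta_w(k)&:=\begin{bmatrix}\int_0^{kh}e^{A_p(kh-s)}Ew(s)\,ds\\0\end{bmatrix}.
\end{aligned}
\end{equation*}
The triggering function is
\begin{equation*}
g_{x,w}(k):=\begin{bmatrix}\xi_{x,w}(k)\\C_Ex\end{bmatrix}\T
\underbrace{\begin{bmatrix}Q_1&Q_2\\Q_2\T&Q_4\end{bmatrix}}_{Q}
\begin{bmatrix}\xi_{x,w}(k)\\C_Ex\end{bmatrix}.
\end{equation*}
In \cite{fu17}, $Q$ encodes a relative error threshold $\sigma$. Here it may be any symmetric matrix. Substituting (\ref{eq:state}) and writing $\Theta=\Theta_w(k)$ gives
\begin{equation}\label{eq:g}
g_{x,w}(k)=x\T\Phi_1(k)x+2x\T\Phi_2(k)\Theta+\Theta\T Q_1\Theta,
\end{equation}
where
\begin{equation*}
\begin{aligned}
\Phi_1(k)&:=\begin{bmatrix}M(k)\\C_E\end{bmatrix}\T Q\begin{bmatrix}M(k)\\C_E\end{bmatrix},\\
\Phi_2(k)&:=M(k)\T Q_1+C_E\T Q_2\T.
\end{aligned}
\end{equation*}

Let $P$ be a partition of $\mathbb{R}^{n_x}$ into finitely many regions, and let $\cR(x)$ be the region containing $x$. Each region $\cR$ has a maximum event interval $\khi_{\cR}\in\mathbb{N}^+$, at which an event is forced. The next event therefore comes after
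\begin{equation}\label{eq:kappa}
\kappa(x,w):=\min\big\{k\in\mathbb{N}^+ \,\big|\, g_{x,w}(k)>0\text{ or }k=\khi_{\cR(x)}\big\}
\end{equation}
samples. Since this number depends on $w$, we record $w$ in the state (see also Remark \ref{rem:readings}). The traffic of the loop is the system $\cS$ with:
\begin{itemize}
\item states $X=\mathbb{R}^{n_x}\times\cD$, and any $X_0\subseteq X$;
\item output $H(x,w)=\kappa(x,w)$;
\item transitions $(x,w)\to\big(\xi_{x,w}(k),\,w(\cdot+kh)\big)$, where $k=\kappa(x,w)$.
\end{itemize}

\begin{problem}
Show directly that the finite system computed in \cite{fu17} approximately simulates $\cS$.
\end{problem}

\section{Construction of the quotient system}
\label{sec:construction}

\subsection{State set}

The states of the finite system $\cS_{/P}$ are the regions, and all of them are initial. In \cite{fu17}, a region is the intersection of a cone, given by $n_x-1$ quadratic inequalities, with a shell $W_{s_2-1}\le|x|<W_{s_2}$. A point lying in several cones is assigned to any one of them. We use only the following property, which these regions have with $W_{\cR}=W_{s_2-1}$.

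\begin{assumption}\label{ass:regions}
Each region $\cR$ comes with a number $W_{\cR}\ge0$ and finitely many symmetric matrices $\Xi_{\cR,i}$ such that
\begin{equation}\label{eq:region}
|x|\ge W_{\cR},\quad x\T\Xi_{\cR,i}\,x\ge0\quad\text{for all }x\in\cR\text{ and all }i.
\end{equation}
\end{assumption}

\subsection{Output map}

Put $a:=\frac12\lambda_{\max}(A_p+A_p\T)$, and fix numbers
\begin{equation}\label{eq:d}
d_{A_p}(k)\ge\int_0^{kh}e^{2as}ds.
\end{equation}

\begin{remark}\label{rem:misprint}
The constant derived in the Appendix of \cite{fu17} is the integral in (\ref{eq:d}). The closed form printed in \cite[Lemma 4.3]{fu17} for $a\ne0$ is $(e^{2ak}-1)/(2a)$, with $h$ missing from the exponent. It satisfies (\ref{eq:d}) when $h\le1$. For $h>1$ it can certify a false lower bound, as Section \ref{sec:example} shows.
\end{remark}

\begin{lemma}\label{lem:radius}
Let $r(k):=\cW|E|\int_0^{kh}e^{as}ds$. For all $w\in\cD$ and $k\in\mathbb{N}$,
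\begin{equation*}
|\Theta_w(k)|^2\le r(k)^2\le kh|E|^2d_{A_p}(k)\cW^2.
\end{equation*}
\end{lemma}

The next definition names the hypothesis of \cite[Theorem 4.4]{fu17}. We write $(\cdot)_1$ for the upper left $n_p\times n_p$ block of a matrix.

\begin{definition}\label{def:cert}
An integer $\klo_{\cR}\in[0,\khi_{\cR}-1]$ is \emph{certified} if $\klo_{\cR}=0$, or if $W_{\cR}>0$ and the following holds. For each $k\in[1,\klo_{\cR}]$ there are scalars $\mu,\gamma_i\ge0$ and a symmetric matrix $\Psi$ with $(Q_1+\Psi)_1\preceq\mu I$ and
\begin{equation}\label{eq:lmi}
L(k):=\begin{bmatrix}
\Phi_1(k)+c(k)I+\sum_i\gamma_i\Xi_{\cR,i}&\Phi_2(k)\\
\Phi_2(k)\T&-\Psi
\end{bmatrix}\preceq0,
\end{equation}
where $c(k):=\mu\,kh|E|^2d_{A_p}(k)\cW^2/W_{\cR}^2$.
\end{definition}

In the notation of \cite{fu17}, $c(k)=\Phi_3(k)\cW^2W_{s_2-1}^{-2}$, so (\ref{eq:lmi}) is the LMI used there.

\begin{theorem}[Regional bounds]\label{thm:bounds}
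Under Assumptions \ref{ass:w} and \ref{ass:regions} and (\ref{eq:d}), let $\klo_{\cR}$ be certified. Then for all $x\in\cR$ and $w\in\cD$,
\begin{equation}\label{eq:output}
\kappa(x,w)\in H_{/P}(\cR):=[\klo_{\cR}+1,\khi_{\cR}].
\end{equation}
\end{theorem}

Equation (\ref{eq:output}) defines the output map of $\cS_{/P}$. Note that (\ref{eq:lmi}) only forces $\Psi\succeq0$. The singular case is allowed by the statement in \cite{fu17}, although the proof there uses $\Psi^{-1}$. Our proof makes no distinction between the two cases.

\begin{remark}[The case $w=0$]\label{rem:w0}
We have $g_{x,0}(k)=x\T\Phi_1(k)x$. For $x\in\cR$ and $\gamma_i\ge0$, evaluation at $x$ and (\ref{eq:region}) give
\begin{align}
\Phi_1(k)+\textstyle\sum_i\gamma_i\Xi_{\cR,i}\preceq0&\ \Rightarrow\ g_{x,0}(k)\le0,\label{eq:low0}\\
\Phi_1(k)-\textstyle\sum_i\gamma_i\Xi_{\cR,i}\succ0,\ x\ne0&\ \Rightarrow\ g_{x,0}(k)>0.\label{eq:up0}
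\end{align}
These are the tests in \cite[Corollaries 4.7 and 4.8]{fu17}. There, $\khi_{\cR}$ is chosen to pass the test in (\ref{eq:up0}). If $W_{\cR}>0$, then (\ref{eq:lmi}) must fail at $k=\khi_{\cR}$, since the proof of Theorem \ref{thm:bounds} shows that it implies $g_{x,0}(k)\le0$. The requirement $\klo_{\cR}<\khi_{\cR}$ is therefore automatic for that choice.
\end{remark}

\subsection{Transition relation}

For each region, choose a set $\hat X_{\cR}\supseteq\cR$. Polytopes are used in \cite{fu17}; we allow any superset, which also accommodates unbounded regions. Define
\begin{equation*}
\hat X_{\cR}(k):=M(k)\hat X_{\cR}\oplus\{\theta\in\mathbb{R}^{n_x}\mid|\theta|\le r(k)\}.
\end{equation*}
The transition relation of $\cS_{/P}$ is any relation on the regions that contains $(\cR,\cR')$ whenever
\begin{equation}\label{eq:edge}
\cR'\cap\hat X_{\cR}(k)\ne\emptyset\quad\text{for some }k\in[\klo_{\cR}+1,\khi_{\cR}].
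\end{equation}
The relation of \cite{fu17} is of this kind: it uses the same radius $r(k)$, and lets $k$ range over $[\klo_{\cR},\khi_{\cR}]$.

\subsection{Main result}

\begin{theorem}[Fu and Mazo {\cite[Theorem 4.10]{fu17}}]\label{thm:main}
Under Assumptions \ref{ass:w} and \ref{ass:regions} and (\ref{eq:d}), let $\cS_{/P}$ be built from certified integers $\klo_{\cR}$ by (\ref{eq:output}) and (\ref{eq:edge}). Then $\cS_{/P}$ $\epsilon$-approximately simulates $\cS$, with
\begin{equation*}
\epsilon=\max_{(x,w)\in X}d_H\big(H(x,w),H_{/P}(\cR(x))\big).
\end{equation*}
Moreover, $\epsilon\le\max_{\cR}(\khi_{\cR}-\klo_{\cR}-1)$.
\end{theorem}

\begin{remark}\label{rem:readings}
The conventions of \cite{fu17} differ from ours in four ways, none of which affects the simulation claim.
\begin{enumerate}
\item There, the state of $\cS$ is $x$ alone and $w$ is implicit. One may read $H(x)$ as one value $\kappa(x,w)$ or as the set of all of them. In both readings every transition has the form $x\to\xi_{x,w}(\kappa(x,w))$, and the proof applies with $x$ related to $\cR(x)$.
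\item There, $w$ is also square integrable. This restricts $\cS$ to a subset of $X$ that is closed under transitions. It leaves $\epsilon$ unchanged, because $\kappa$ depends on $w$ only over a bounded time interval.
\item The output of a region may be taken to be $[\klo_{\cR},\khi_{\cR}]$, or the smallest interval containing its event intervals. The simulation argument uses $H_{/P}$ only through the formula defining $\epsilon$.
\item For $\cW=0$, the LMI in (\ref{eq:low0}) replaces (\ref{eq:lmi}), also when $W_{\cR}=0$. It gives $g_{x,w}(k)\le0$, which is all that the proof takes from (\ref{eq:lmi}).
\end{enumerate}
\end{remark}

\section{Numerical example}
\label{sec:example}

Take $\dot\xi=\hat v+w$, $y=\xi$ and $v=-\hat y$, with $h=1/8$ and $\cW=1$. The matrix $Q$ of \cite{fu17} with $\sigma=1/5$ gives $Q_1=4/5$ and
\begin{equation*}
g=\tfrac25(2\xi-x)(\xi-2x).
\end{equation*}
Then $M(k)=1-k/8$, $r(k)=d_{A_p}(k)=k/8$, and
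\begin{equation*}
\Phi_1(k)=\frac{(k-4)(k+8)}{80},\qquad\Phi_2(k)=-\frac{k+2}{10}.
\end{equation*}
Use the regions $\cR_1=\{|x|<1\}$ and $\cR_2=\{|x|\ge1\}$. In both, set $\khi_{\cR}=5$, the first $k$ with $\Phi_1(k)>0$. On $\cR_2$, with $W_{\cR_2}=1$, $\Psi=8/5$ and $\mu=12/5$,
\begin{equation*}
L(1)=-\frac1{10}\begin{bmatrix}3&3\\3&16\end{bmatrix},\qquad
L(2)=-\frac1{10}\begin{bmatrix}1&4\\4&16\end{bmatrix}.
\end{equation*}
Both are negative semidefinite, so $\klo_{\cR_2}=2$ is certified. The outputs of $\cR_1$ and $\cR_2$ are $[1,5]$ and $[3,5]$, and $\epsilon=4$ samples. With $\hat X_{\cR}=\cR$, (\ref{eq:edge}) yields every transition except $\cR_1\to\cR_2$. The lower bound on $\cR_2$ is attained: $x=1$ and $w\equiv-1$ give $\xi_{x,w}(k)=1-k/4$ and $\kappa=3$.

To see the effect of the misprint in Remark \ref{rem:misprint}, change the plant to $\dot\xi=a\xi+(\hat v+w)/64$, with $h=8$ and $\cW=2$, and keep the other data. As $a\to0$, $\Phi_1$ and $\Phi_2$ tend to the values above. With the printed constant, $c(k)$ tends to $3k^2/160$, half its previous value, and $L(0)$, $L(1)$, $L(2)$ have negative definite limits. For small $a\ne0$ the printed LMIs thus assert $\kappa\ge3$ on $\cR_2$. But $x=1$ and $w(t)=-2$ for $t\le16$ give $\xi_{x,w}(2)\to1/4$, where $g>0$. Hence $\kappa\le2$ for small $a$.

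\section{Conclusion}
\label{sec:conclusion}

We have derived the simulation theorem of Fu and Mazo from one norm bound and one algebraic identity. The perturbation enters only through the bound on $|\Theta_w(k)|$. Consequently, any sharper bound $\rho(k)$ can be used in place of $r(k)$, with $c(k)=\mu\rho(k)^2/W_{\cR}^2$, and the proofs of both theorems stay the same. Ellipsoidal reachability, as used in \cite{gleizer20b}, is one possible source of such bounds.

\section*{Appendix}

\begin{IEEEproof}[\textbf{Proof of Lemma \ref{lem:radius}}]
Along any solution of $\dot\zeta=A_p\zeta$,
\begin{equation*}
\frac{d}{dt}\big(e^{-2at}|\zeta|^2\big)=e^{-2at}\zeta\T(A_p+A_p\T-2aI)\zeta\le0.
\end{equation*}
Hence $|e^{A_pt}|\le e^{at}$ for $t\ge0$. Taking norms under the integral that defines $\Theta_w(k)$ gives $|\Theta_w(k)|\le r(k)$. The second inequality follows from (\ref{eq:d}) and the Cauchy--Schwarz inequality $\big(\int_0^{kh}e^{as}ds\big)^2\le kh\int_0^{kh}e^{2as}ds$.
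\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:bounds}}]
By (\ref{eq:kappa}) and $\klo_{\cR}<\khi_{\cR}$, it suffices to show that $g_{x,w}(k)\le0$ whenever $1\le k\le\klo_{\cR}$. Write $\Theta=\Theta_w(k)$. Comparing (\ref{eq:g}) with (\ref{eq:lmi}) gives the identity
\begin{equation}\label{eq:identity}
\begin{aligned}
g_{x,w}(k)={}&\begin{bmatrix}x\\\Theta\end{bmatrix}\T L(k)\begin{bmatrix}x\\\Theta\end{bmatrix}
-\sum_i\gamma_i\,x\T\Xi_{\cR,i}\,x\\
&-\Big(c(k)|x|^2-\Theta\T(Q_1+\Psi)\Theta\Big).
\end{aligned}
\end{equation}
The first term is nonpositive by (\ref{eq:lmi}), and the sum is nonnegative by (\ref{eq:region}). The last $n_c$ entries of $\Theta$ vanish, so $(Q_1+\Psi)_1\preceq\mu I$, Lemma \ref{lem:radius} and (\ref{eq:region}) give, in turn,
\begin{equation*}
\Theta\T(Q_1+\Psi)\Theta\le\mu|\Theta|^2\le c(k)W_{\cR}^2\le c(k)|x|^2.
\end{equation*}
Thus the last bracket in (\ref{eq:identity}) is nonnegative too, and $g_{x,w}(k)\le0$.
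\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:main}}]
Relate $(x,w)$ to $\cR(x)$. Property 1 of Definition \ref{def:sim} holds because every region is initial. Property 2 is the definition of $\epsilon$, which is a maximum over finitely many values. The bound on $\epsilon$ follows from (\ref{eq:output}).

For property 3, let $(x,w)\to(x',w')$, and put $\cR=\cR(x)$ and $k=\kappa(x,w)$. Theorem \ref{thm:bounds} gives $k\in[\klo_{\cR}+1,\khi_{\cR}]$, and Lemma \ref{lem:radius} gives
\begin{equation*}
x'=M(k)x+\Theta_w(k)\in\hat X_{\cR}(k).
\end{equation*}
So (\ref{eq:edge}) holds with $\cR'=\cR(x')$. Hence $\cR\to\cR(x')$, and $(x',w')$ is related to $\cR(x')$.
\end{IEEEproof}

\end{document}
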